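\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uphi}{\underline{\phi}}

\title{Consistency of data-driven interdiction without a unique follower's response: an exact criterion and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributionally robust interdiction model of Ketkov and Prokopyev, in which a leader and a follower each optimize a worst-case conditional value-at-risk over a Wasserstein ball. The model is known to be asymptotically consistent if the leader's decisions are binary and the fully informed follower always has a unique optimal response. We remove both requirements. Under a mild nondegeneracy condition, the model is consistent for all feasible sets and all affine coordinates of the profit vector if and only if the true distribution has a strict diversification property and the follower's radius vanishes more slowly than $k^{-1/2}$, where $k$ is the sample size. If the support is the whole prescribed polytope, the property fails exactly when a face of codimension at least two has probability at least the follower's confidence level. The underlying mechanism is that ambiguity aversion resolves the follower's ties in the leader's favor. Under a lower bound on the density, we also derive finite-sample error bounds. They are linear in the follower's radius for a binary leader and proportional to its square root for a mixed-integer leader, and both orders are attained.
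\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization; Interdiction; Wasserstein distance; Conditional value-at-risk; Asymptotic consistency

\section{Introduction}\label{sec:intro}

In an interdiction game, a \emph{leader} disrupts a system and a \emph{follower} then operates what remains of it; see the survey \cite{SmithSong}. The linear version of the game is
\[
\mbox{[\textbf{DI}]:}\quad \min_{x\in X}\ \max_{y\in Y(x)}\ c^\top y,
\qquad Y(x)=\{y\in\R^n_+:\ \mathbf Fy+\mathbf Lx\le \mathbf f\}.
\]
We allow binary, mixed-integer and continuous decisions of the leader, subject to the following assumption:
\begin{itemize}
\item[\textbf{A1.}] The set $X\subset\R^m$ is non-empty and compact, and $Y(x)$ is non-empty and bounded for all $x\in X$.
\end{itemize}

Ketkov and Prokopyev \cite{KP} let the profit vector $c$ be random, with a distribution that each player sees only through a sample. Each player optimizes a worst-case conditional value-at-risk (CVaR) over a Wasserstein ball. Their consistency theorem \cite[Theorem~2]{KP} shows that this \emph{distributionally robust interdiction} (DRI) model recovers the full information model almost surely, in an iterated limit superior over the two sample sizes. It assumes that $X$ is binary, that the balls contain the true distribution with summable failure probabilities, and that the fully informed follower has a \emph{unique} optimal solution for every $x\in X$. As they point out, the last assumption cannot be checked, and without it their argument yields only one of the two required inequalities. The purpose of this paper is to determine exactly when uniqueness can be dropped, and how fast the model then converges.

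\subsection{Related literature}

\textbf{Consistency of data-driven games.} The risk model of \cite{KP} goes back to Lei et al.\ \cite{Lei}, and its convergence proof builds on the one-stage result of Mohajerin Esfahani and Kuhn \cite{EK}. Pantazis et al.\ \cite{Pantazis} prove consistency for Wasserstein Nash games, in the sense that robust equilibria approach the set of nominal ones. A bilevel problem requires more, because the follower's responses must approach the \emph{particular} optimal response that the leader prefers. This can fail under arbitrarily small perturbations. The classical remedy is to admit approximately optimal responses, which changes the model; see Lignola and Morgan \cite{LM}. We leave the model unchanged. To our knowledge, \cite[Theorem~2]{KP} is the strongest consistency result available for it.

\textbf{Wasserstein balls as regularizers.} For linear portfolios with unrestricted support, a Wasserstein ball adds a norm penalty to CVaR \cite{Wozabal,EK}. Gao et al.\ \cite{GCK} relate type-1 balls to a slope penalty for general losses, and our function $\Lambda$ is the CVaR analogue of that penalty. Le and Malick \cite{LeMalick} obtain guarantees at radii of order $k^{-1/2}$ from uniform concentration of normalized dual functions, an idea we use in Lemma~\ref{lem:dual}. Lemma~\ref{lem:select} is a selection principle of Tikhonov type; see Attouch \cite{Attouch}.

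\textbf{Geometry of CVaR.} The CVaR of a linear form is the support function of a zonoid trimmed region \cite{KM}. Wang and Zitikis \cite{WZ} show that CVaR is additive exactly on random variables with a common tail event, and this fact underlies Theorem~\ref{thm:verify}. Deriving curvature from a lower bound on the density follows Schultz \cite{Schultz}. Combining curvature with a Lipschitz perturbation is a standard device of stability analysis \cite{BS}.

\subsection{Our approach and contributions}

Suppose that the follower is indifferent between two plans. If the plans have different risk profiles and diversification is strictly beneficial, then a mixture beats both. Hence optimal plans can differ only in the \emph{amount} of one and the same risk. An ambiguity-averse follower takes the least amount, and this is also what a risk-averse leader wants. Our results make this argument precise and show that nothing weaker suffices:
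\begin{itemize}
\item Theorem~\ref{thm:main} proves consistency without uniqueness under a strict diversification property, \textbf{SD}. The set $X$ is any compact set, the sample sizes grow jointly, and the two samples may be dependent in any way.
\item Theorem~\ref{thm:nec} shows that \textbf{SD} and the growth condition on the follower's radius are both necessary for consistency over all instances.
\item Theorem~\ref{thm:verify} makes \textbf{SD} checkable. For example, it holds for every density that is positive on the prescribed support, including the truncated normal distributions in the experiments of \cite{KP}.
\item Theorem~\ref{thm:rate} gives finite-sample bounds, again without uniqueness. At fixed confidence and with suitable radii, the error is $O(k^{-1/2})$ for a binary leader and $O(k^{-1/4})$ for a mixed-integer leader. The dependence on the follower's radius is sharp in both cases.
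\end{itemize}

Two limitations should be noted. Our necessity result concerns all instances at once, so a particular instance may be consistent although \textbf{SD} fails. Also, as in \cite[Theorem~2]{KP}, both players are risk-averse.

Section~\ref{sec:model} states the model. Section~\ref{sec:conv} treats consistency, Section~\ref{sec:rates} treats rates, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The unit coordinate vectors are $e_i$, and $\aff$ and $\ri$ denote the affine hull and the relative interior. Subscripts $l$ and $f$ refer to the leader and the follower.

\section{Model setup and assumptions}\label{sec:model}

\textbf{Full information model.} Fix $\alpha_l,\alpha_f\in(0,1)$ and put $\beta=1-\alpha_f$. The players' risk functions are
\[
\rho_l(y,\Q)=\min_{t}\Big\{t+\frac{\E_\Q(c^\top y-t)^+}{1-\alpha_l}\Big\},\qquad
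\rho_f(y,\Q)=\max_{t}\Big\{t+\frac{\E_\Q(c^\top y-t)^-}{\beta}\Big\}.
\]
For the true distribution $\Q^*$, let $\psi=\rho_l(\cdot,\Q^*)$ and $\phi=\rho_f(\cdot,\Q^*)$. The full information model is
\[
\mbox{[\textbf{SI}]:}\quad z^*=\min\{\psi(y):\ x\in X,\ y\in V(x)\},\qquad V(x)=\argmax_{y\in Y(x)}\phi(y).
\]

\textbf{Distributional uncertainty.} We assume the following:
\begin{itemize}
\item[\textbf{A2.}] $\Q^*$ is concentrated on a known polytope $S\subset\R^n$ of dimension $d\ge1$. Its support may be smaller than $S$.
\item[\textbf{A3.}] For $i\in\{l,f\}$, $\hat\Q_i$ is the empirical distribution of the first $k_i$ terms of an i.i.d.\ sequence with law $\Q^*$. The two sequences may be dependent or identical. The radii $\eps_i=\eps_i(k_i)\ge0$ are deterministic and tend to zero.
\end{itemize}
Fix $p\in\{1,\infty\}$, with conjugate exponent $q$. Let $\mathcal Q_i$ be the set of distributions on $S$ within type-1 Wasserstein distance $\eps_i$ of $\hat\Q_i$, for the $\ell_p$-norm. With $\hat\psi(y)=\max_{\Q\in\mathcal Q_l}\rho_l(y,\Q)$ and $\hat\phi(y)=\min_{\Q\in\mathcal Q_f}\rho_f(y,\Q)$, the model of \cite{KP} is
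\[
\mbox{[\textbf{DRI}]:}\quad \hat z=\min\{\hat\psi(y):\ x\in X,\ y\in \hat V(x)\},\qquad \hat V(x)=\argmax_{y\in Y(x)}\hat\phi(y).
\]
The functions $\phi,\hat\phi,-\psi,-\hat\psi$ are finite, concave and positively homogeneous on $\R^n$. By Hoffman's error bound \cite{Hoffman}, $Y(\cdot)$ is Lipschitz on $X$ in the Hausdorff distance. Hence its graph is compact, and both problems have optimal solutions. We fix $R>0$ with $\|y\|_2\le R$ on this graph.

We call [\textbf{DRI}] \emph{consistent}, in probability or almost surely, if two things hold as $\min\{k_l,k_f\}\to\infty$: $\hat z\to z^*$, and the largest distance from an optimal pair $(\hat x,\hat y)$ to the optimal set of [\textbf{SI}] tends to zero.

\textbf{Properties of CVaR.} The following facts are standard \cite{RU,KM}. The maximizers $t$ in $\rho_f(y,\Q)$ are exactly the \emph{quantiles} of $y$, that is, the numbers with $\Q(c^\top y<t)\le\beta\le\Q(c^\top y\le t)$. Each of them is at least $\rho_f(y,\Q)$. Call $g:S\to[0,1]$ a \emph{weight} if $\E_\Q g=\beta$. Then
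\[
\rho_f(y,\Q)=\min_{g}\ \beta^{-1}\E_\Q[g\,c^\top y].
\]
Given any quantile $t$, a weight is optimal if and only if, almost surely, $g=1$ on $\{c^\top y<t\}$ and $g=0$ on $\{c^\top y>t\}$. In particular, $\phi(y)=\min_{\zeta\in Z}\zeta^\top y$, where $Z\subseteq S$ is the compact convex set of all vectors $\beta^{-1}\E_{\Q^*}[gc]$. Quantiles and weights refer to $\Q^*$ unless stated otherwise.

Let $\cL$ be the linear space parallel to $\aff S$, let $D$ be the $\ell_p$-diameter of $S$, and put
\[
\|y\|_S=\max\{v^\top y:\ v\in\cL,\ \|v\|_p\le1\}\le\|y\|_q,\qquad \uphi(y)=\min_{c\in S}c^\top y.
\]
We write $y\equiv y'$ if $y-y'\in\cL^\perp$, that is, if $c^\top(y-y')$ is constant on $S$. Define the \emph{risk spread} and the \emph{diversification gain} by
\[
G(y)=\psi(y)-\phi(y),\qquad \Gamma(y,y')=\phi(y+y')-\phi(y)-\phi(y')\ge0 .
\]
The function $G$ is sublinear and invariant under $\equiv$. It satisfies $0\le G(y)\le D\|y\|_S$ and vanishes only if $c^\top y$ is almost surely constant. By comparing $y$ with the feasible point $(y+y')/2$, we obtain
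\begin{equation}\label{eq:mid}
\Gamma(y,y')\le\phi(y)-\phi(y')\qquad\mbox{for } y\in V(x),\ y'\in Y(x).
\end{equation}

The property that replaces uniqueness is the following:
\begin{itemize}
\item[\textbf{SD.}] If $\phi(y)>\uphi(y)$ and $\Gamma(y,y')=0$, then $y'\equiv sy$ for some $s\ge0$.
\end{itemize}
It does not involve $X$ or $Y$, and it is preserved when $S$ and $\Q^*$ are replaced by their images under an invertible affine map.

\begin{example}
Let $c_1$ be uniform on $[0,1]$, let $c_2=\beta/2$, and let $S=[0,1]\times\{\beta/2\}$. Suppose that, after interdiction, the follower chooses $y\ge0$ with $y_1+y_2\le1$. Then $\phi(y)=\beta(y_1+y_2)/2$, so every mixture of the two items is optimal. The leader's risk is $(1+\alpha_l)/2$ at $e_1$ and $\beta/2$ at $e_2$, so $z^*=\beta/2$. If $\eps_f=0$, then sampling noise decides the tie, and the follower picks $e_1$ with probability tending to $1/2$. A small positive radius lowers the value of item~1 by $\eps_f/\beta$ and leaves item~2 unchanged. Once the radius dominates the noise, the follower picks $e_2$. \hfill$\square$
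\end{example}

\textbf{Sampling error.} Let $B_r$ be the Euclidean ball of radius $r$ in $\cL$. Let $\mathcal A$ consist of the intersections of $S$ with two half-spaces (open or closed), the sets $S_r=\{c:\ c+B_r\subseteq S\}$, and the sets
\[
\Big\{c\in S:\ \min_{c'\in S}\big(c'^\top y+\lambda\|c-c'\|_p\big)\le s\Big\},\qquad y\in\R^n,\ \lambda\ge0,\ s\in\R.
\]
Put $\Delta_i=\sup_{A\in\mathcal A}|\hat\Q_i(A)-\Q^*(A)|$. The class $\mathcal A$ is a finite union of semialgebraic families, so it has finite VC dimension \cite{SY}. Therefore $\E\Delta_i\le C_0/\sqrt{k_i}$ with $C_0$ depending only on $S$, and the bounded differences inequality gives \cite[Chapters~6 and~13]{BLM}
\begin{equation}\label{eq:vc}
\Pr\big(\Delta_i>C_0/\sqrt{k_i}+s\big)\le e^{-2k_is^2}\qquad(s>0).
\end{equation}
Since $k_i\Delta_i$ is a submartingale in $k_i$, Doob's inequality gives the same tail bound for its running maximum. The Borel--Cantelli lemma along powers of two then yields
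\begin{equation}\label{eq:lil}
\Delta_i=O\big(\sqrt{\log\log k_i/k_i}\big)\quad\mbox{almost surely.}
\end{equation}
Our proofs use the data only through $\Delta_l$ and $\Delta_f$. We call a sequence of data sets and radii \emph{regular} if $\eps_l+\Delta_l+\eps_f+\Delta_f\to0$. We call it \emph{dominant} if, in addition, $\eps_f>0$ and $\Delta_f/\eps_f\to0$. The index of such a sequence is suppressed.

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence for the follower}

For $c\in S$ and $\lambda\ge0$, define
\[
h_{y,t,\lambda}(c)=\min_{c'\in S}\big\{(c'^\top y-t)^-+\lambda\|c-c'\|_p\big\},\qquad
\Phi(y,t,\lambda)=t+\beta^{-1}\E_{\Q^*}h_{y,t,\lambda}.
\]
Both functions are continuous. We have $h_{y,t,\lambda}(c)\le(c^\top y-t)^-$, with equality when $\lambda\ge\|y\|_S$. Thus $\Phi(y,t,\lambda)\le\phi(y)$, and equality forces $t$ to be a quantile of $y$. The quantiles form a compact set, so we may define
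\[
\Lambda(y)=\min\{\lambda\ge0:\ \Phi(y,t,\lambda)=\phi(y)\mbox{ for some }t\}\le\|y\|_S.
\]
Rescaling $(t,\lambda)$ and shifting $t$ shows that $\Lambda(y')=s\Lambda(y)$ whenever $y'\equiv sy$ with $s\ge0$. Since $\max_t\Phi(y,t,0)=\uphi(y)$, we have $\Lambda(y)>0$ if and only if $\phi(y)>\uphi(y)$.

\begin{lemma}\label{lem:dual}
Let \textbf{A2} hold. For every $y$ there are $\hat t\in[\uphi(y),-\uphi(-y)]$ and $\hat\lambda\in[0,\|y\|_S]$ such that
\begin{equation}\label{eq:sandwich}
\phi(y)-\frac{\eps_f+D\Delta_f}{\beta}\,\Lambda(y)\ \le\ \hat\phi(y)\ \le\ \Phi(y,\hat t,\hat\lambda)-\frac{\eps_f-D\Delta_f}{\beta}\,\hat\lambda .
\end{equation}
In particular, $|\hat\phi(y)-\phi(y)|\le(\eps_f+D\Delta_f)\|y\|_S/\beta$, and $\hat\phi\le\phi$ if $\eps_f\ge D\Delta_f$. Moreover,
\begin{equation}\label{eq:omega}
|\hat\psi(y)-\psi(y)|\le\omega_l:=\frac{\sqrt n\,R\,(\eps_l+D\Delta_l)}{1-\alpha_l}\qquad\mbox{for }\|y\|_2\le R.
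\end{equation}
\end{lemma}

\begin{proof}
Wasserstein duality \cite[Theorem~1]{GK} states that, for a Lipschitz function $h$ on $S$,
\[
\min_{\Q\in\mathcal Q_f}\E_\Q h=\sup_{\lambda\ge0}\Big\{\E_{\hat\Q_f}\min_{c'\in S}\big[h(c')+\lambda\|c-c'\|_p\big]-\lambda\eps_f\Big\}.
\]
(For $\eps_f=0$ this is immediate.) In $\rho_f$ we may restrict $t$ to the stated interval. The set $\mathcal Q_f$ is convex and weakly compact, so the minimax theorem and duality give
\begin{equation}\label{eq:dual}
\hat\phi(y)=\max_{t,\lambda}\big\{t+\beta^{-1}\big(\E_{\hat\Q_f}h_{y,t,\lambda}-\lambda\eps_f\big)\big\},
\end{equation}
where $t$ and $\lambda$ range over the stated intervals. Next,
\[
h_{y,t,\lambda}(c)=\Big(\min_{c'\in S}\big(c'^\top y+\lambda\|c-c'\|_p\big)-t\Big)^-,
\]
so the sublevel sets of $h_{y,t,\lambda}$ belong to $\mathcal A$. This function is $\lambda$-Lipschitz, so its range has length at most $\lambda D$. Integrating over levels gives $|\E_{\hat\Q_f}h_{y,t,\lambda}-\E_{\Q^*}h_{y,t,\lambda}|\le\lambda D\Delta_f$. The left inequality in \eqref{eq:sandwich} follows by inserting into \eqref{eq:dual} a pair $(t,\Lambda(y))$ with $\Phi=\phi$. The right inequality follows by taking a maximizer in \eqref{eq:dual}. Finally, $\rho_l(y,\Q)$ equals $-\rho_f(-y,\Q)$ with $\alpha_l$ in place of $\alpha_f$, which gives \eqref{eq:omega}.
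\end{proof}

The next result identifies the follower's limiting tie-breaking rule for an arbitrary distribution.

\begin{lemma}\label{lem:select}
Let \textbf{A1} and \textbf{A2} hold.
\begin{itemize}
\item[(a)] Along a regular sequence, if $\hat y\in\hat V(\hat x)$ and $(\hat x,\hat y)\to(\bar x,\bar y)$, then $\bar y\in V(\bar x)$.
\item[(b)] Along a dominant sequence, if $x$ is fixed, $\hat y\in\hat V(x)$ and $\hat y\to\bar y$, then $\bar y$ minimizes $\Lambda$ over $V(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Every $y\in Y(\bar x)$ is a limit of points $y'\in Y(\hat x)$. We have $\hat\phi(\hat y)\ge\hat\phi(y')$, and $\hat\phi\to\phi$ uniformly on bounded sets. Hence $\phi(\bar y)\ge\phi(y)$.

(b) Let $y\in V(x)$, and let $(\hat t,\hat\lambda)$ correspond to $\hat y$ in Lemma~\ref{lem:dual}. Since $\hat\phi(y)\le\hat\phi(\hat y)$, inequality \eqref{eq:sandwich} gives
\[
\beta\big[\phi(y)-\Phi(\hat y,\hat t,\hat\lambda)\big]+(\eps_f-D\Delta_f)\hat\lambda\le(\eps_f+D\Delta_f)\Lambda(y).
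\]
The bracket is nonnegative because $\Phi(\hat y,\hat t,\hat\lambda)\le\phi(\hat y)\le\phi(y)$. So the bracket tends to zero, and $\limsup\hat\lambda\le\Lambda(y)$. Pass to a subsequence with $(\hat t,\hat\lambda)\to(\bar t,\bar\lambda)$. Then $\Phi(\bar y,\bar t,\bar\lambda)=\phi(y)=\phi(\bar y)$, and therefore $\Lambda(\bar y)\le\bar\lambda\le\Lambda(y)$.
\end{proof}

\subsection{Convergence for the leader}

\begin{theorem}\label{thm:main}
Let \textbf{A1}--\textbf{A3} hold.
\begin{itemize}
\item[(a)] Suppose that \textbf{SD} holds. Then {\upshape[\textbf{DRI}]} is consistent in probability if $\eps_f\sqrt{k_f}\to\infty$, and almost surely if $\eps_f\sqrt{k_f/\log\log k_f}\to\infty$.
\item[(b)] Suppose instead that $V(x^0)=\{y^0\}$ for some optimal pair $(x^0,y^0)$ of {\upshape[\textbf{SI}]}. Then {\upshape[\textbf{DRI}]} is consistent almost surely, with no further condition on the radii.
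\end{itemize}
\end{theorem}

\begin{proof}
Consider a dominant sequence in case (a) and a regular sequence in case (b).

\emph{Lower bound.} Suppose that optimal pairs $(\hat x,\hat y)$ converge to $(\bar x,\bar y)$ along a subsequence. By Lemma~\ref{lem:select}(a), $(\bar x,\bar y)$ is feasible in [\textbf{SI}]. By \eqref{eq:omega}, $\hat z\to\psi(\bar y)\ge z^*$ along this subsequence.

\emph{Upper bound.} Let $(x^0,y^0)$ be optimal in [\textbf{SI}], chosen as in the statement in case (b). To prove $\limsup\hat z\le z^*$, it suffices to choose responses $\hat y\in\hat V(x^0)$ all of whose accumulation points $\bar y$ satisfy $\psi(\bar y)\le\psi(y^0)$. In case (b), Lemma~\ref{lem:select}(a) gives $\bar y=y^0$. In case (a), there are two possibilities.

First, let $\Lambda(y^0)=0$. Eventually $\eps_f\ge D\Delta_f$, and then Lemma~\ref{lem:dual} gives
\[
\hat\phi(y^0)\ge\phi(y^0)\ge\phi(y)\ge\hat\phi(y)\qquad\mbox{for all }y\in Y(x^0).
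\]
So we may choose $\hat y=y^0$.

Second, let $\Lambda(y^0)>0$, that is, $\phi(y^0)>\uphi(y^0)$, and choose the responses arbitrarily. Since $\bar y\in V(x^0)$, \eqref{eq:mid} gives $\Gamma(y^0,\bar y)=0$. By \textbf{SD}, $\bar y\equiv sy^0$ with $s\ge0$. By Lemma~\ref{lem:select}(b), $s\Lambda(y^0)=\Lambda(\bar y)\le\Lambda(y^0)$, so $s\le1$. Consequently,
\[
\psi(\bar y)=\phi(\bar y)+G(\bar y)=\phi(y^0)+sG(y^0)\le\psi(y^0).
\]

\emph{Probabilistic statements.} The two bounds show that $\hat z\to z^*$ and that all accumulation points of optimal pairs are optimal in [\textbf{SI}]. This holds along every sequence of the type considered. Hence both errors in the definition of consistency are below any given tolerance once $\eps_l+\Delta_l+\eps_f+\Delta_f$ and, in case (a), $\Delta_f/\eps_f$ are small enough. The claims now follow from \eqref{eq:vc} and \eqref{eq:lil}.
\end{proof}

Part (b) contains \cite[Theorem~2]{KP} and strengthens its iterated limit superior to a joint limit. The coverage assumption of \cite{KP} also fits part (a). Suppose that $\Q^*$ is not a point mass and that $\Pr(\Q^*\notin\mathcal Q_f)\le\theta_{k_f}$ with $\sum_k\theta_k<\infty$. The Wasserstein distance bounds the error in the sample mean of any coordinate, so the central limit theorem forces $\eps_f\sqrt{k_f}\to\infty$. If $\theta_k$ is also nonincreasing, then $\theta_k=o(1/k)$. The Berry--Esseen theorem then forces $\eps_f$ to be at least of order $\sqrt{\log k_f/k_f}$, which suffices for almost sure consistency.

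We next consider a leader who does not know the follower's data. Such a leader may substitute its own sample, as in the augmented basic model that \cite{KP} studies numerically.

\begin{corollary}
Let $X$ be finite, and let the conditions for almost sure consistency in Theorem~\ref{thm:main}(a) hold. Almost surely, for all large sample sizes, every optimal $\hat x$ in {\upshape[\textbf{DRI}]} is optimal in {\upshape[\textbf{SI}]}. Suppose that the follower actually answers $\hat x$ using another i.i.d.\ sample from $\Q^*$ and other radii that satisfy the same conditions. Then the true risk $\psi$ of its optimistic response tends to $z^*$ almost surely. If every facet of $S$ has probability less than $\beta$, this holds for all of its optimal responses.
\end{corollary}

\begin{proof}
The first claim follows from finiteness of $X$. For the second, apply Theorem~\ref{thm:main} to the follower's actual data, with $X=\{x^0\}$ for each optimal $x^0$. For the third, note that the proof above restricts the choice of response only when $\Lambda(y^0)=0$. In that case Lemma~\ref{lem:select}(b) gives $\phi(\bar y)=\uphi(\bar y)$. So the face of $S$ on which $c^\top\bar y$ is minimal has probability at least $\beta$, and it must be $S$ itself. Thus $G(\bar y)=0$ and $\psi(\bar y)\le\psi(y^0)$.
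\end{proof}

\subsection{Necessity of the conditions}

Call [\textbf{DRI}] \emph{universally consistent} for $(S,\Q^*)$ if it is consistent in probability for all feasible sets satisfying \textbf{A1} and all images of $(S,\Q^*)$ under invertible affine maps. Such maps amount to a linear change of the follower's variables and the addition of a deterministic profit.

\begin{theorem}\label{thm:nec}
Let \textbf{A2} and \textbf{A3} hold.
\begin{itemize}
\item[(a)] Suppose that $\Q^*$ is not a point mass and that \textbf{SD} fails. Then, in suitable affine coordinates, there is an instance with $\liminf\hat z>z^*$ along every dominant sequence.
\item[(b)] Suppose that $\phi(y)>\operatorname{ess\,inf}c^\top y$ for some $y$. Then, in suitable affine coordinates, there is an instance with $X=\{0,1\}$ that is not consistent in probability if $\liminf\eps_f\sqrt{k_f}<\infty$, and not consistent almost surely if $\eps_f\sqrt{k_f/\log\log k_f}\to0$.
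\end{itemize}
Consequently, under the hypothesis of (b), {\upshape[\textbf{DRI}]} is universally consistent if and only if \textbf{SD} holds and $\eps_f\sqrt{k_f}\to\infty$.
\end{theorem}

\begin{proof}
(a) We construct a segment of tied plans on which $\Lambda$ and $G$ prefer different points.

\emph{A common weight.} Let $(y^1,y^2)$ violate \textbf{SD}. Then $\phi(y^1)>\uphi(y^1)$, so $y^1\not\equiv0$. If $c^\top y^1$ is almost surely constant, replace $y^2$ by any vector with $G(y^2)>0$; this keeps $\Gamma(y^1,y^2)=0$. An optimal weight $g$ for $y^1+y^2$ is optimal for both $y^1$ and $y^2$, and hence on the cone that they generate.

The two vectors are linearly independent modulo $\cL^\perp$. This is clear if $y^2$ was replaced. Otherwise, dependence means $y^2\equiv sy^1$ with $s<0$. Then $g$ is optimal for both $y^1$ and $-y^1$, which makes $c^\top y^1$ almost surely constant, a contradiction.

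For small $\tau>0$, the point $y^0=y^1+\tau y^2$ satisfies $\phi(y^0)>\uphi(y^0)$ and $G(y^0)>0$. The weight $g$ is optimal near $y^0$ in the plane $\mathcal P$ spanned by $y^1$ and $y^2$.

\emph{A lower bound on $\Lambda$.} Since $\phi(y^0)>\uphi(y^0)$, the support of the measure $g\Q^*$ contains a point $c^0$ with $c^{0\top}y^0>\uphi(y^0)$. Choose $t$ with $\Phi(y^0,t,\Lambda(y^0))=\phi(y^0)$. Then $t$ is a quantile, so $c^{0\top}y^0\le t$. Moreover, by continuity, $h_{y^0,t,\Lambda(y^0)}(c)=(c^\top y^0-t)^-$ on the support of $\Q^*$. Evaluating at $c^0$ gives
\begin{equation}\label{eq:slope}
(c^0-c')^\top y^0\le\Lambda(y^0)\,\|c^0-c'\|_p\qquad\mbox{for all }c'\in S.
\end{equation}
The same argument applies after any affine change of coordinates, with $\Lambda$ and the norm taken in the new coordinates.

\emph{The segment.} Let $\xi$ be a subgradient of $G$ at $y^0$, so that $\xi^\top y^0=G(y^0)>0$. Take $w\in\mathcal P\setminus\{0\}$ with $\xi^\top w=0$. Then $w\not\equiv0$. The set $\{c'\in S:\ c'^\top y^0<c^{0\top}y^0\}$ is non-empty and open in $S$, so $c'^\top w$ is not constant on it. Hence, after changing the sign of $w$ if necessary, some $v=c^0-c'$ satisfies $v^\top y^0>0>v^\top w$.

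Adding a small positive multiple of $y^0$ to $w$ gives $w'$ with $\xi^\top w'>0>v^\top w'$. Put $y^\dagger=y^0+\tau'w'$ with $\tau'>0$ small. Then $g$ is optimal on the segment $[y^0,y^\dagger]$, so $\phi$ is affine there. The point $y^0$ is the unique minimizer of $G$ on the segment. The endpoints are linearly independent, $v^\top y^\dagger>0$, and $\lambda:=v^\top y^0/v^\top y^\dagger>1$.

\emph{The coordinates.} Let $T$ be the matrix whose first two rows are $y^\dagger$ and $y^0-\lambda y^\dagger$, and whose remaining rows complete the second one to a basis of $v^\perp$. Then $T$ is invertible and $Tv=(v^\top y^\dagger)e_1$. Replace $c$ by $Tc+(\phi(y^\dagger)-\phi(y^0))e_2$, and $y$ by $T^{-\top}y$. The points $y^\dagger$ and $y^0$ become $e_1$ and $\lambda e_1+e_2$. The function $\phi$ becomes constant on the segment between them, while $G$ is unchanged.

Let $X$ be a singleton and let $Y$ be this segment, which lies in $\R^n_+$. Then $V=Y$, and the only optimal response in [\textbf{SI}] is $\lambda e_1+e_2$. However, in the new coordinates, \eqref{eq:slope} gives
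\[
\Lambda(\lambda e_1+e_2)\ge\frac{v^\top y^0}{\|Tv\|_p}=\lambda>1=\|e_1\|_q\ge\Lambda(e_1).
\]
By Lemma~\ref{lem:select}(b), the responses cannot accumulate at $\lambda e_1+e_2$. Hence $\liminf\hat z>z^*$.

(b) Choose coordinates in which the given vector is $e_1$ and $\phi(e_1)=0$, and let
\[
Y(x)=\{se_1:\ x/2\le s\le1-x/2\},\qquad x\in\{0,1\}.
\]
Then $V(x)=Y(x)$ and $\psi(e_1)=G(e_1)>0$. So $z^*=0$, and it is attained only at $x=0$. For a quantile $t$ of $e_1$, formula \eqref{eq:dual} gives
\[
\hat\phi(e_1)\ge\E_{\hat\Q_f}\big[t+\beta^{-1}(c_1-t)^-\big]-\eps_f/\beta .
\]
The variable in brackets has mean zero. Its variance is positive, because $t\ge\phi(e_1)>\operatorname{ess\,inf}c_1$ and $\Q^*(c_1\ge t)\ge\alpha_f$. If $\eps_f\sqrt{k_f}$ is bounded along a subsequence, then the central limit theorem shows that $\Pr(\hat\phi(e_1)>0)$ stays away from zero along it. If $\eps_f\sqrt{k_f/\log\log k_f}\to0$, then the law of the iterated logarithm shows that $\hat\phi(e_1)>0$ infinitely often, almost surely. Whenever $\hat\phi(e_1)>0$, the follower takes the largest feasible $s$. Since $\hat\psi(e_1)\to\psi(e_1)>0$, the leader then chooses $x=1$, and $\hat z$ is close to $\psi(e_1)/2$.

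For the final claim, sufficiency is Theorem~\ref{thm:main}(a) together with the affine invariance of \textbf{SD}. The radius condition is necessary by (b). If it holds, then by \eqref{eq:vc} some subsequence is almost surely dominant, so \textbf{SD} is necessary by (a).
\end{proof}

The hypothesis of (b) is mild. It holds whenever $\Q^*$ has no atom of mass at least $\beta$, as one sees by choosing $y$ to expose a point of the convex hull of the support. Thus, for such distributions, neither the sample average approximation nor the scaling $\eps_f=\delta_f/\sqrt{k_f}$ used in the experiments of \cite{KP} is universally consistent.

\subsection{Verifiable conditions}

Let $t$ and $t'$ be quantiles of $y$ and $y'$, and put $\ell(c)=c^\top y-t$ and $\ell'(c)=c^\top y'-t'$. Using $t+t'$ in the definition of $\phi(y+y')$ gives
\begin{equation}\label{eq:gain}
\beta\,\Gamma(y,y')\ge\E_{\Q^*}\chi(\ell,\ell'),\qquad
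\chi(a,a'):=\frac{|a|+|a'|-|a+a'|}{2}=\min\{|a|,|a'|\}\,\mathbf 1_{\{aa'<0\}} .
\end{equation}
Equality holds only if $t+t'$ is a quantile of $y+y'$.

\begin{theorem}\label{thm:verify}
Let \textbf{A2} hold.
\begin{itemize}
\item[(a)] If the support of $\Q^*$ is $S$, then \textbf{SD} holds if and only if every face of $S$ of dimension at most $d-2$ has probability less than $\alpha_f$.
\item[(b)] If $\Q^*$ has a density on $\aff S$, and its support is the closure of a connected set $O$ that is open in $\aff S$, then \textbf{SD} holds.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} In case (a), put $O=\ri S$. Let $\phi(y)>\uphi(y)$ and $\Gamma(y,y')=0$. By \eqref{eq:gain} and continuity, $\ell\ell'\ge0$ on the support, and $t+t'$ is a quantile of $y+y'$. It suffices to show that $\ell'=s\ell$ on $\aff S$ for some $s\ge0$.

Suppose first that $\ell$ takes both signs on $O$. By connectedness, its zeros in $O$ form a non-empty open subset of a hyperplane of $\aff S$. Each such zero is a limit of points of $O$ with $\ell>0$ and of points with $\ell<0$, so $\ell'$ vanishes there. Thus $\ell'=s\ell$, and $s\ge0$ because $\ell\ell'\ge0$. This settles (b), since there $y\not\equiv0$ implies $\Q^*(\ell<0)=\beta$ and $\Q^*(\ell>0)=\alpha_f$.

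In case (a), $\ell$ takes a negative value on $O$, because $t\ge\phi(y)>\uphi(y)$. The remaining possibility is therefore that $\ell\le0$ on $S$ and $\ell<0$ on $\ri S$. Then also $\ell'\le0$ on $S$. Since $t+t'$ is a quantile, the proper face $\{\ell=\ell'=0\}$ of $S$ has probability at least $1-\beta=\alpha_f$. By hypothesis it is a facet, so again $\ell'=s\ell$ with $s\ge0$.

\emph{Necessity in (a).} Suppose that a face of dimension at most $d-2$ has probability at least $\alpha_f$. It lies in two distinct facets, with outer normals $y,y'\in\cL$. There is a weight that equals $1$ off this face and is constant on it. This weight is optimal for both $y$ and $y'$, so $\Gamma(y,y')=0$. It equals $1$ on $\ri S$, which has positive probability, so $\phi(y)>\uphi(y)$. Since $y$ and $y'$ are linearly independent, \textbf{SD} fails.
\end{proof}

For instance, with $\alpha_f=0.95$ and support $S$, uniqueness can be dropped unless at least $95\%$ of the probability lies on a single face of codimension two. By Theorem~\ref{thm:nec}(a), this threshold is exact.

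\section{Convergence rates}\label{sec:rates}

Let $|y|$ be the Euclidean norm of the orthogonal projection of $y$ onto $\cL$, so that $|y|/\sqrt n\le\|y\|_S\le\sqrt n\,|y|$. Put $\mu=\E_{\Q^*}c$. We need a quantitative form of \textbf{SD}:
\begin{itemize}
\item[\textbf{A4.}] There are a compact convex set $K$ and $r,\kappa,\gamma>0$ such that $K+B_r\subseteq S$, the measure $\Q^*$ dominates $\kappa$ times $d$-dimensional volume on $K+B_r$, and $\Q^*(K)\ge\max\{\alpha_f,\beta\}+\gamma$.
\end{itemize}
For example, \textbf{A4} holds if $\Q^*$ has a density that is continuous and positive on $\ri S$. Throughout this section we work on the event
\[
\mathcal E=\{4D\Delta_f\le\eps_f\},\qquad\mbox{with}\quad 0<\eps_f\le\frac{r\gamma}{2\sqrt n}.
\]
By \eqref{eq:vc}, $\Pr(\mathcal E)\ge1-\exp(-k_f\eps_f^2/(32D^2))$ whenever $\eps_f\ge8DC_0/\sqrt{k_f}$.

\subsection{Curvature and perturbation bounds}

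\begin{lemma}\label{lem:curv}
Under \textbf{A2} and \textbf{A4}, there is $\sigma=\sigma(d,r,\kappa)>0$ such that $G(y)\ge\mu^\top y-\phi(y)\ge\sigma|y|$ for all $y$. Moreover, if $0<|y|,|y'|\le R$, then
\begin{equation}\label{eq:curv}
\Gamma(y,y')\ge\frac{\sigma w^2}{4R},\qquad\mbox{where}\quad w=\min\{|y|,|y'|\}\,\Big|\frac{y}{|y|}-\frac{y'}{|y'|}\Big| .
\end{equation}
\end{lemma}

\begin{proof}
By rotational symmetry, $\kappa\int_{B_r}|v^\top y|\,dv=4\sigma|y|$ for a constant $\sigma>0$. Let $\ell,\ell'$ be as in \eqref{eq:gain}. Since $\Q^*(K)>\max\{\alpha_f,\beta\}$, the function $\ell$ can be neither positive throughout $K$ nor negative throughout $K$. So $\ell(c^0)=0$ for some $c^0\in K$. Integrating over $c^0+B_r$ gives
\[
\mu^\top y-\phi(y)=\E\ell-\beta^{-1}\E\ell^-\ge\E\ell^+\ge2\sigma|y|.
\]
Also $\psi(y)\ge\mu^\top y$, which proves the first claim.

Let $b=\ell'(c^0)$. On the part of $B_r$ where $b\,v^\top y'\ge0$, we have $\chi(v^\top y,v^\top y'+b)\ge\chi(v^\top y,v^\top y')$. The right-hand side is even in $v$, so \eqref{eq:gain} yields
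\[
\Gamma(y,y')\ge\frac\kappa2\int_{B_r}\chi(v^\top y,v^\top y')\,dv=\sigma\big(|y|+|y'|-|y+y'|\big).
\]
Put $s=|y|$, $s'=|y'|$ and $\vartheta=|y/s-y'/s'|$. Then $(s+s')^2-|y+y'|^2=ss'\vartheta^2$. Hence $s+s'-|y+y'|\ge\min\{s,s'\}\vartheta^2/4\ge w^2/(4R)$.
\end{proof}

\begin{lemma}\label{lem:pert}
Under \textbf{A2} and \textbf{A4}, on $\mathcal E$, the function $\Pi=\phi-\hat\phi$ satisfies
\[
\Pi(y)=\frac{\eps_f}{\beta}\|y\|_S+\nu(y),\qquad \nu(0)=0,\qquad |\nu(y)-\nu(y')|\le\frac{\eps_f}{2\beta}\|y-y'\|_S .
\]
\end{lemma}

\begin{proof}
Put $\nu=\phi-\rho_f(\cdot,\hat\Q_f)$. Taking $\lambda=\|y\|_S$ in \eqref{eq:dual} gives $\hat\phi(y)\ge\rho_f(y,\hat\Q_f)-\eps_f\|y\|_S/\beta$.

For the reverse inequality, let $\hat g$ be an optimal weight for $y$ under $\hat\Q_f$. Since $D\ge2r/\sqrt n$, we have $\Delta_f\le\gamma/2$ on $\mathcal E$. As $K\subseteq S_r$, the measure $\hat g\mathbf 1_{S_r}\hat\Q_f$ has mass $M\ge\hat\Q_f(S_r)-\alpha_f\ge\gamma/2$. Choose $v\in\cL$ with $\|v\|_p\le1$ and $v^\top y=\|y\|_S$, and translate this part of $\hat\Q_f$ by $-(\eps_f/M)v$. The translation has Euclidean length at most $r$ and transport cost at most $\eps_f$, so the new distribution lies in $\mathcal Q_f$. It dominates a measure of mass $\beta$ under which $c^\top y$ has integral $\beta\rho_f(y,\hat\Q_f)-\eps_f\|y\|_S$. This proves the formula for $\Pi$.

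It remains to bound the slope of $\nu$ along a line with direction $u$. Both functions defining $\nu$ are concave, so they are differentiable at almost every point $y$ of the line. At such a point, take optimal weights $g$ under $\Q^*$ and $\hat g$ under $\hat\Q_f$, each of the form $\mathbf 1_{\{c^\top y<t\}}+a\mathbf 1_{\{c^\top y=t\}}$ with $a\in[0,1]$. Let $\pi(c)=c^\top u-\uphi(u)\in[0,D\|u\|_S]$. The derivative of $\beta\nu$ along the line equals
\[
\E_{\Q^*}[g\pi]-\E_{\hat\Q_f}[\hat g\pi]=\E_{\Q^*}[(g-\hat g)\pi]+\big(\E_{\Q^*}-\E_{\hat\Q_f}\big)[\hat g\pi].
\]
The weight $\hat g$ is a convex combination of indicators of half-spaces. Integrating over the levels of $\pi$ therefore bounds the last term by $D\|u\|_S\Delta_f$ in absolute value. The difference $g-\hat g$ has constant sign, so $\E_{\Q^*}|g-\hat g|=|\beta-\E_{\Q^*}\hat g|\le\Delta_f$. Hence the first term obeys the same bound. Finally, $2D\Delta_f\le\eps_f/2$.
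\end{proof}

The next lemma is a quantitative version of the argument that gave $s\le1$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:comp}
Let \textbf{A2} and \textbf{A4} hold. Let $H$ be positively homogeneous, $h_1$-Lipschitz with respect to $|\cdot|$, and at least $h_0|\cdot|$, where $h_0>0$. If $|y|,|y'|\le R$, $\eta\ge0$, and
\[
H(y)\le H(y'),\qquad\Gamma(y,y')\le\eta|y-y'|,
\]
then $G(y)\le G(y')+CR\eta$, where $C$ depends only on $h_1/h_0$, $\sigma$ and $D\sqrt n$.
\end{lemma}

\begin{proof}
Put $s=|y|$ and $s'=|y'|$. If $s=0$, the claim is trivial, and $s'=0$ implies $s=0$. Otherwise let $u=y/s$, $u'=y'/s'$, $\varrho=1+h_1/h_0$ and $\delta=(s'-s)^+$, and let $w$ be as in \eqref{eq:curv}. From $sH(u)\le s'H(u)+s'h_1|u-u'|$ we get $(s-s')^+\le(\varrho-1)w$. Hence $|y-y'|\le|s-s'|+w\le\delta+\varrho w$.

With $A=4R\eta/\sigma$, inequality \eqref{eq:curv} now gives $w^2\le A(\delta+\varrho w)$, and so $w\le\varrho A+\sqrt{A\delta}$. The function $G$ is $g_1$-Lipschitz with respect to $|\cdot|$, where $g_1=D\sqrt n$, and $G(u')\ge\sigma$. Therefore
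\begin{align*}
G(y)-G(y')&=\min\{s,s'\}\big(G(u)-G(u')\big)+(s-s')^+G(u)-\delta G(u')\\
&\le g_1\varrho w-\sigma\delta\le g_1\varrho^2A+g_1\varrho\sqrt{A\delta}-\sigma\delta\le\varrho^2A\Big(g_1+\frac{g_1^2}{4\sigma}\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Finite-sample bounds}

\begin{theorem}\label{thm:rate}
Let \textbf{A1}--\textbf{A4} hold, and let $\omega_l$ be as in \eqref{eq:omega}. On the event $\mathcal E$, the following statements hold.
\begin{itemize}
\item[(a)] For all $x\in X$, $y\in V(x)$ and $\hat y\in\hat V(x)$, we have $\psi(\hat y)\le\psi(y)+C_1R\eps_f$, where $C_1$ depends only on $n,S,\beta,r,\kappa$. In particular,
\[
\hat z\le z^*+C_1R\eps_f+\omega_l .
\]
\item[(b)] If $X$ is a finite union of polytopes, then there are $C_2,\bar\eps>0$, depending on the instance but not on the data or the radii, such that for $\eps_f\le\bar\eps$,
\[
\hat z\ge z^*-C_2\sqrt{\eps_f}-\omega_l .
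\]
If $X$ is finite, then $\sqrt{\eps_f}$ can be replaced by $\eps_f$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\eps=\eps_f$. By Lemma~\ref{lem:pert}, $\Pi$ satisfies the conditions on $H$ in Lemma~\ref{lem:comp}, with $h_0=\eps/(2\beta\sqrt n)$ and $h_1=3nh_0$. For $y\in V(x)$ and $\hat y\in\hat V(x)$, inequality \eqref{eq:mid} and $\hat\phi(y)\le\hat\phi(\hat y)$ give
\begin{equation}\label{eq:chain}
0\le\Gamma(y,\hat y)\le\phi(y)-\phi(\hat y)\le\Pi(y)-\Pi(\hat y)\le h_1|y-\hat y| .
\end{equation}

(a) By \eqref{eq:chain}, $\Pi(\hat y)\le\Pi(y)$. Lemma~\ref{lem:comp} with $H=\Pi$ and $\eta=h_1$ yields $G(\hat y)\le G(y)+C_1R\eps$. Adding $\phi(\hat y)\le\phi(y)$ proves the first claim. The second follows by applying it to an optimal pair of [\textbf{SI}].

(b) Below, $C$ denotes constants that depend only on the instance. Let $(\hat x,\hat y)$ be optimal in [\textbf{DRI}]. It suffices to find a pair $(x,y)$, feasible in [\textbf{SI}], with $\psi(y)\le\psi(\hat y)+C\sqrt\eps$, or with $C\eps$ in the finite case.

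Let $I$ be the set of constraints of $Y(\hat x)$ that are active at $\hat y$, including sign constraints. Let $N_I$ be the cone generated by their outer normals. By optimality, $\hat\phi$ has a supergradient $\hat\zeta\in N_I$ at $\hat y$. By homogeneity,
\begin{equation}\label{eq:super}
\hat\zeta^\top\hat y=\hat\phi(\hat y)\le\phi(\hat y),\qquad
\hat\zeta^\top y\ge\hat\phi(y)\ge\phi(y)-h_1|y|\quad\mbox{for all }y.
\end{equation}
Comparing support functions shows that $\hat\zeta\in Z+B_{h_1}\subseteq\aff S$. In the same way, Lemma~\ref{lem:curv} gives $\mu+B_\sigma\subseteq Z$, so $\aff Z=\aff S$. There are finitely many sets $I$, so we may fix $I$ and let the constants depend on it. We distinguish three cases.

\emph{Case 1: $N_I$ misses $Z$.} The two sets are at positive distance, so this case does not occur for small $\eps$.

\emph{Case 2: $N_I$ meets $\ri Z$.} Fix $\zeta_I\in N_I\cap\ri Z$. The function $H(y)=\zeta_I^\top y-\phi(y)=\max_{\zeta\in Z}(\zeta_I-\zeta)^\top y$ satisfies the conditions of Lemma~\ref{lem:comp}, with constants depending only on $\zeta_I$ and $Z$. Take $y\in V(\hat x)$. Since $\zeta_I^\top y\le\zeta_I^\top\hat y$ and $\phi(y)\ge\phi(\hat y)$, we have $H(y)\le H(\hat y)$. Lemma~\ref{lem:comp} and \eqref{eq:chain} give $G(y)\le G(\hat y)+C\eps$ and $\phi(y)\le\phi(\hat y)+C\eps$. Hence $\psi(y)\le\psi(\hat y)+C\eps$.

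\emph{Case 3: $N_I$ meets $Z$ but not $\ri Z$.} Separating within $\aff S$, we obtain a unit vector $u\in\cL$, depending only on $I$, with
\begin{equation}\label{eq:sep}
\zeta^\top u\le\phi(u)\qquad\mbox{for all }\zeta\in N_I\cap\aff S .
\end{equation}
Fix $\zeta_I\in N_I\cap Z$. Then $\zeta_I^\top u=\phi(u)$, so $\phi(y)=\zeta_I^\top y$ on the polyhedral cone $\mathcal C=\R_+u+\cL^\perp$. Put $s=|\hat y|$ and $w=|\hat y-su|$. The distance from $\hat y$ to $\mathcal C$ is at most $w$. By \eqref{eq:super} and \eqref{eq:sep},
\[
\phi(\hat y+su)\le\hat\zeta^\top(\hat y+su)+2Rh_1\le\phi(\hat y)+\phi(su)+2Rh_1 .
\]
Together with \eqref{eq:curv}, this gives $\sigma w^2/(4R)\le\Gamma(\hat y,su)\le2Rh_1$. So $w\le C\sqrt\eps$; if $s=0$, then $w=0$.

Let $X_j$ be one of the finitely many polytopes forming $X$, chosen to contain $\hat x$. Let $\Omega$ be the polytope of pairs $(x,y)$ with $x\in X_j$ and $y\in Y(x)$ at which all constraints in $I$ are active. If $\Omega$ misses $\R^m\times\mathcal C$, then the two sets are at positive distance, which is impossible for small $\eps$. Otherwise, Hoffman's bound gives $(x,y)\in\Omega$ with $y\in\mathcal C$ and $\|y-\hat y\|_2\le Cw$. For every $y'\in Y(x)$,
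\[
\phi(y')\le\zeta_I^\top y'\le\zeta_I^\top y=\phi(y).
\]
Thus $y\in V(x)$, and $\psi(y)\le\psi(\hat y)+Cw\le\psi(\hat y)+C\sqrt\eps$.

If $X$ is finite, take $X_j=\{\hat x\}$. Then $x=\hat x$ and $\zeta_I^\top y=\zeta_I^\top\hat y$. Using $\phi(\hat y+su)\le\zeta_I^\top(\hat y+su)$ and then \eqref{eq:chain}, we find
\[
\frac{\sigma w^2}{4R}\le\Gamma(\hat y,su)\le\zeta_I^\top\hat y-\phi(\hat y)=\phi(y)-\phi(\hat y)\le C\eps w .
\]
Hence $w\le C\eps$, which completes the proof.
\end{proof}

Fix $\theta\in(0,1)$, let $k_l=k_f=k$, and take both radii equal to a sufficiently large constant times $a_k=\sqrt{\log(2/\theta)/k}$. For large $k$, Theorem~\ref{thm:rate} and \eqref{eq:vc} show that, with probability at least $1-\theta$, the error $|\hat z-z^*|$ is $O(a_k)$ for a binary leader and $O(\sqrt{a_k})$ for a mixed-integer leader. Part (a) holds for every response of the follower, and its constant does not depend on the constraints. The next example shows that neither exponent in part (b) can be improved.

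\begin{example}
Let $\Q^*$ be uniform on a unit disc with center $\mu$, contained in a square $S\subset\R^2$. Then \textbf{A4} holds, and $\phi(y)=\mu^\top y-a\|y\|_2$ and $\psi(y)=\mu^\top y+b\|y\|_2$, where $a,b>0$ do not depend on $\mu$. Let $\eps=\eps_f$ be small and suppose that $\mathcal E$ occurs. If $y\ge0$ and $y_i$ is its largest coordinate, then $\|y\|_q$ grows at unit rate in $y_i$. So Lemma~\ref{lem:pert} gives $\partial_i\hat\phi\le\partial_i\phi-\eps/(2\beta)$ at almost every such point of a line in direction $e_i$.

(i) Let $\mu=(0,2a/\sqrt5)$, let $X$ be a singleton, and let $Y=\{1\}\times[1,3]$. Then $V=\{(1,2)\}$ and $\partial_2\phi\le a(2-y_2)^+$. Hence every response satisfies $\hat y_2\le2-\eps/(2a\beta)$. Since $\partial_2\psi\ge2a/\sqrt5$, we obtain
\[
\hat z\le z^*-\frac{\eps}{\sqrt5\,\beta}+\omega_l .
\]

(ii) Let $\mu=(a,0)$, $X=[0,1/2]$ and $Y(x)=[1-x,2]\times\{x\}$. For $x>0$ we have $0<\partial_1\phi\le2ax^2$ on $Y(x)$, so $V(x)=\{(2,x)\}$. For $x=0$ we have $V(0)=Y(0)$. Hence $z^*=a+b$. At $x=\sqrt{\eps/(8a\beta)}$, however, $\hat\phi$ is strictly decreasing in $y_1$. The response is then $\hat y=(1-x,x)$, and $\psi(\hat y)\le a(1-x)+b$. Therefore
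\[
\hat z\le z^*-\sqrt{\frac{a\eps}{8\beta}}+\omega_l .
\]
In both cases $\omega_l$ is negligible when $k_l$ is large enough. In (ii), the leader gains by steering the follower to a near-tie that ambiguity aversion overturns. \hfill$\square$
\end{example}

\section{Conclusion}\label{sec:concl}

Consistency of the distributionally robust interdiction model does not rest on a unique follower's response or on a discrete leader. Over all instances, it is equivalent to strict diversification together with a follower's radius that dominates the sampling error. Under these conditions, the optimistic solution of the full information game arises as the limit of the follower's own ambiguity-averse behavior. Under a lower bound on the density, the error is linear in the follower's radius for a binary leader and of square-root order for a mixed-integer leader. It would be of interest to obtain analogous criteria for other risk measures and for Wasserstein distances of higher order.

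\end{document}
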